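\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bk}{{\bm k}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\var}{var}
\newcommand{\head}[1]{\par\vspace{0.5em}\noindent\textbf{#1}}

\title{\bf A Short Proof of the Error Bound for Fourier Integral Attentions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier attention is a kernel regression estimator built from the sinc
function. Its main guarantee, due to Nguyen, Pham, Nguyen, Nguyen, Osher and Ho,
is a mean square error bound of order $R^{-2(m+1)}+R^D/N$ for $N$ keys in
dimension $D$, radius $R$, and a kernel with $m$ vanishing moments. We derive
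this bound in under a page from one Taylor expansion, one triangle inequality,
and a conditioning on the keys. The proof uses no concentration inequality and
needs fewer moments of the kernel. It also removes the correction factor of the
original bound. The original statement allows kernels that change sign, and
there it is false: for Lipschitz kernels of this kind we show that the mean
square error is infinite. We prove the bound for all kernels of constant sign,
which include those used in the FourierFormer. For the other kernels the same
proof gives the bound once the output is clipped. The companion theorem on
density estimation follows in a few lines, for kernels of any sign.
\end{abstract}

\section{Introduction}
A transformer~\cite{Vaswani} updates each token by averaging value vectors,
with weights that measure how close a query is to each key. Such an average is a
Nadaraya--Watson regression estimator~\cite{Nadaraya,Watson}, so an attention
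mechanism can be designed by choosing a kernel and assessed by its statistical
error. Nguyen et al.~\cite{FF} took this route to the FourierFormer, whose kernel
comes from the Fourier integral theorem.

\subsection{Fourier Attention}
Fix a function $\phi$ and a radius $R>0$. For keys $\bk_1,\dots,\bk_N\in\RR^D$,
values $v_1,\dots,v_N$, and a query $\bk\in\RR^D$, the output is formed in two
steps.

\head{Step 1: Weighting the keys.} Put
\[
\kappa(z)=\phi\Big(\frac{\sin z}{z}\Big),\quad A=\int_\RR\kappa(z)\,dz,\quad
K(\by)=\prod_{j=1}^D\frac{\kappa(y_j)}{A},\quad
W_i=R^DK\big(R(\bk-\bk_i)\big).
\]

\head{Step 2: Averaging.} The generalized Fourier density and regression
estimators are
\[
p^\phi_{N,R}(\bk)=\frac1N\sum_{i=1}^NW_i,\qquad
f_{N,R}(\bk)=\frac{\sum_{i=1}^NW_iv_i}{\sum_{i=1}^NW_i}.
\]
The second is the attention output. We set it to $0$ if the denominator
vanishes. We take the values to be real. For vector values, sum the bounds below
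over the coordinates.

\medskip
Suppose that the keys have density $p$, that the values are noisy observations
of a function $f$, and that $\kappa$ has vanishing moments of orders $1,\dots,m$
and finite absolute moments up to order $2m+2$. The main theorem
of~\cite{FF}, Theorem~2 there, asserts that for each $\bk$ there are constants
with
\begin{align}
\E\big[(f_{N,R}(\bk)-f(\bk))^2\big]
&\le\Big(\frac{C_1}{R^{2(m+1)}}+\frac{(f(\bk)+C_2)R^D}{N}\Big)
\Big/\big(p^2(\bk)J(R)\big),\label{eq:original}\\
J(R)&=1-\frac1{p^2(\bk)}\Big(\frac{C_3}{R^{2(m+1)}}
+\frac{C_4R^D\log(NR)}{N}\Big).\label{eq:J}
\end{align}
The assertion is meaningful when $p(\bk)>0$ and $J(R)>0$. Its proof multiplies
two Taylor expansions and estimates four remainders. It then treats the bias and
variance of the ratio separately, splits the sample space by Bernstein's
inequality, and solves an inequality in which the unknown error occurs on both
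sides.

\subsection{Contribution}
The difficulty in~\eqref{eq:original} is the random denominator. We use the
fact that it depends on the keys alone. Given the keys, an average of the values
with nonnegative weights has a bounded second moment, however small the
denominator is. So we never need to show that the denominator is large. We
obtain three results.
\begin{enumerate}
\item We give a short proof of~\eqref{eq:original} for kernels of constant sign,
with $J(R)$ replaced by $1$ and with $m+1$ moments in place of $2m+2$. The same
proof handles every kernel if the output is clipped.
\item We show that the sign condition cannot be dropped. For a Lipschitz $\phi$
whose kernel changes sign, the left side of~\eqref{eq:original} is infinite.
\item We deduce the density estimation bound, Theorem~1 of~\cite{FF}, from the
same lemma.
\end{enumerate}

\head{Organization} Section~\ref{sec:model} fixes the model, and
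Section~\ref{sec:results} states the theorems. Section~\ref{sec:related} credits
earlier work, and Section~\ref{sec:conclusion} concludes. Two extensions are in
Appendix~\ref{app:additional}, and the proofs of the theorems are in
Appendix~\ref{app:proofs}. The entire proof of the main theorem consists of
Appendices~\ref{app:lemma} and~\ref{app:main}.

\head{Notation} We write $|\by|=\sum_j|y_j|$ and $\|\cdot\|_r$ for the
$\mathbb L_r(\RR^D)$ norm. The class $\mathcal C^{m+1}$ consists of the functions
on $\RR^D$ whose partial derivatives of orders $0,\dots,m+1$ are continuous and
bounded, and $[g]=\max_{|\alpha|=m+1}\|\partial^\alpha g\|_\infty$. The letter
$C$ denotes constants independent of $N$, $R$ and $\bk$.

\section{The Nonparametric Regression Model}\label{sec:model}
The pairs $(\bk_i,v_i)$ are i.i.d., the keys have density $p$, and
\[
v_i=f(\bk_i)+\varepsilon_i,\qquad \E[\varepsilon_i\mid\bk_i]=0,\qquad
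\E[\varepsilon_i^2\mid\bk_i]\le\sigma^2 .
\]

\head{The kernel:} We assume that $\kappa$ is integrable and square integrable,
that $A\neq0$, and that
\begin{equation}\label{eq:moments}
\int_\RR\kappa(z)z^j\,dz=0\quad(1\le j\le m),\qquad
\int_\RR|\kappa(z)||z|^{m+1}dz<\infty .
\end{equation}
Our bounds are expressed through the two constants
\[
b=\frac1{(m+1)!}\int_{\RR^D}|K(\by)||\by|^{m+1}d\by,\qquad
V=\|p\|_\infty\|K\|_2^2 .
\]

\head{Smoothness:} The statements in~\cite{FF} list only the moment conditions.
Their proofs also use $p,f\in\mathcal C^{m+1}$ with bounded derivatives, a finite
noise variance, and a square integrable kernel, bounded in the regression
case~\cite[Appendices B.1 and B.3]{FF}. We state such conditions explicitly. Our
class $\mathcal C^{m+1}$ makes $f$ itself bounded.
Appendix~\ref{app:unbounded} treats the case where only its derivatives are
bounded.

\section{Error Bounds for the Generalized Fourier Estimators}\label{sec:results}
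Theorems~\ref{thm:density} and~\ref{thm:main} carry the same numbers as their
counterparts in~\cite{FF}.

\subsection{Density Estimation}
\begin{theorem}\label{thm:density}
Assume~\eqref{eq:moments} and $p\in\mathcal C^{m+1}$. For all $N\ge1$ and $R>0$,
\[
\E\int_{\RR^D}\big(p^\phi_{N,R}(\bk)-p(\bk)\big)^2d\bk
\le\frac{b\,[p]\,(1+\|K\|_1)}{R^{m+1}}+\frac{\|K\|_2^2\,R^D}{N}.
\]
\end{theorem}
Appendix~\ref{app:density} contains the proof. The argument in~\cite{FF} stops
at pointwise bounds on the bias and variance, and ours includes the integration
over $\RR^D$.

\subsection{Nonparametric Regression}
\begin{theorem}\label{thm:main}
Assume~\eqref{eq:moments} and $p,f\in\mathcal C^{m+1}$. Let $T>0$ be a bound
for $|f|$, and put
\[
M^2=4T^2+\sigma^2,\qquad
c_1=2b^2\big(([fp]+T[p])^2+M^2[p]^2\big),\qquad c_2=4M^2V.
\]
Let $N\ge1$, $R>0$, $p(\bk)>0$, and $\Delta=f_{N,R}(\bk)-f(\bk)$.

\noindent(a) If $\kappa$ does not change sign, then
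\begin{equation}\label{eq:main}
\E[\Delta^2]\le\frac1{p^2(\bk)}
\Big(\frac{c_1}{R^{2(m+1)}}+\frac{c_2R^D}{N}\Big).
\end{equation}
(b) For $\kappa$ of any sign, the right side of~\eqref{eq:main} bounds
$\E[\min(\Delta^2,M^2)]$.
\end{theorem}
Appendix~\ref{app:main} contains the proof. We note three consequences.

First, \eqref{eq:main} gives~\eqref{eq:original} with $C_1=c_1$, $C_2=c_2+T$ and
$C_3=C_4=0$, because $f(\bk)+T\ge0$. It therefore gives~\eqref{eq:original} for
any other $C_3,C_4$ as well, whenever $0<J(R)\le1$. The choice
$R=N^{1/(D+2m+2)}$ yields the rate $N^{-2(m+1)/(D+2m+2)}$ stated in~\cite{FF}.

Second, part (a) applies with $m=1$ to $\phi(z)=z^l$ for every even $l\ge4$.
The main experiments of~\cite{FF} use $l=4$, which the original theorem excludes
because the fourth moment of $\kappa$ is then infinite.

Third, clipping $f_{N,R}(\bk)$ to $[-T,T]$ leaves an error of at most
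$\min(|\Delta|,2T)$. By part (b), the clipped estimator
satisfies~\eqref{eq:main} for every $m$ and every kernel. The unclipped estimator
attains the same rate in probability, since
$\PP(|\Delta|\ge t)\le t^{-2}\E[\min(\Delta^2,M^2)]$ for $0<t\le M$.

\subsection{Kernels That Change Sign}
For Lipschitz $\phi$, part (a) covers every kernel for
which~\eqref{eq:original} is true.
\begin{theorem}\label{thm:infinite}
Let $\phi$ be Lipschitz on $[-1,1]$, and let $\kappa$ take both signs. Assume
that $p$ is continuous, that $p(\bk)>0$, and that the noises are independent of
the keys and have variance $\sigma^2>0$. Then there is an $R_0$ such that
$\E[(f_{N,R}(\bk)-f(\bk))^2]=\infty$ for all $N\ge2$, all $R\ge R_0$, and
all $f$.
\end{theorem}
Appendix~\ref{app:infinite} contains the proof. For a concrete counterexample,
take $\phi(z)=z^7$, $f=0$, and Gaussian keys and noises. All hypotheses
of~\cite{FF} hold with $m=1$. Whatever the constants are, $J(R)$ is positive
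once $R$ and then $N$ are large, and~\eqref{eq:original} fails. The same failure
occurs for every admissible Lipschitz $\phi$ with $m\ge2$, because
$\int\kappa(z)z^2dz=0$ forces a change of sign. The last step of the original
proof cancels the mean square error from both sides of an inequality, which is
not possible in these cases.

\section{Related Work}\label{sec:related}
\noindent\textbf{Fourier Integral Estimators:} Ho and Walker~\cite{HW} studied
multivariate density estimation and regression with products of sinc kernels.
Nguyen et al.~\cite{FF} introduced the function $\phi$ into attention and
formulated the two theorems considered here. We know of no other proof written
for their regression theorem. Our Lemma~\ref{lem:average} is the textbook bias
and variance computation for kernel averages~\cite[Section~1.2]{Tsybakov}, and
we prove it in full.

\head{Ratios of Random Averages:} The decomposition behind our
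inequality~\eqref{eq:key} is classical, and it also opens the proof
in~\cite{FF}. Combining it with the boundedness of a weighted average is the
standard argument for particle filters~\cite{CD} and for self-normalized
importance sampling with bounded test functions~\cite[Theorem~2.1]{APSS}. We
borrow that idea. It has also been used in kernel regression with bounded
responses~\cite{MD}. For unbounded responses, the closest results are those of
Doukhan and Lang~\cite{DL} and Agapiou et al.~\cite[Theorem~2.3]{APSS}. Their
settings are more general, but they use H\"older's inequality and need moments of
order above two. Gjorgjevski~\cite{Gj} allows noise with only a finite variance,
for Bernoulli weights, using decoupling and Bernstein's inequality. Conditioning
on the design is routine in regression~\cite{GKKW}. Our observation is that,
placed inside the importance sampling argument, it makes these heavier tools
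unnecessary here.

\head{Infinite Variance:} It is well known that negative weights can destabilize
a smoother. Seifert and Gasser~\cite{SG} showed that local linear estimators can
have unbounded variance under a random design. The authors of~\cite{FF} report
that training diverges for odd powers $\phi$, and for that reason they use only
even powers in the FourierFormer.

\section{Concluding Remarks}\label{sec:conclusion}
After conditioning on the keys, the error of Fourier attention is controlled by
the mean square errors of two ordinary sample means. This proves the bound
of~\cite{FF} in a sharper form for kernels of constant sign. For Lipschitz $\phi$
with a sign-changing kernel the bound is false, and clipping restores it. For
sign-changing kernels with non-Lipschitz $\phi$, we prove the clipped bound and
the rate in probability, and we make no claim about the unclipped mean square
error.

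\appendix
\begin{center}
{\Large\bf Supplement to ``A Short Proof of the Error Bound for Fourier Integral
Attentions''}
\end{center}
Appendix~\ref{app:additional} gives two extensions, neither of which is needed
for Theorems~\ref{thm:density}--\ref{thm:infinite}. Appendix~\ref{app:proofs}
gives the proofs.

\section{Additional Theoretical Results}\label{app:additional}
\subsection{Unbounded regression functions}\label{app:unbounded}
In the range $J(R)>0$, square integrability of $f$ can replace boundedness.
\begin{theorem}\label{thm:unbounded}
Let $\kappa$ be bounded and of constant sign, and assume~\eqref{eq:moments} and
$\int|\kappa(z)||z|^{m+2}dz<\infty$. Let $p\in\mathcal C^{m+1}$, let $f$ have
continuous bounded derivatives of orders $1,\dots,m+1$, and let
$\E[f^2(\bk_1)]<\infty$. Define $J(R)$ by~\eqref{eq:J} with $C_3=4b^2[p]^2$ and
$C_4=256V$. If $R\ge1$, $p(\bk)>0$ and $J(R)>0$, then
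\[
\E\big[(f_{N,R}(\bk)-f(\bk))^2\big]\le\frac{C}{p^2(\bk)}
\Big(\frac1{R^{2(m+1)}}+\frac{(1+f^2(\bk))R^D}{N}\Big).
\]
\end{theorem}
Appendix~\ref{app:proof-unbounded} contains the proof. The constants
in~\eqref{eq:original} are chosen after $\bk$, so this bound
implies~\eqref{eq:original}.

The condition $\E[f^2(\bk_1)]<\infty$ cannot be exchanged for
$\|f^2p\|_\infty<\infty$. Take $D=1$, $\phi(z)=z^6$, no noise,
$\rho(x)=(4+x^2)^{1/2}$, $p\propto1/(\rho\log^2\rho)$ and $f=\rho^{1/2}$. Then
$f^2p$ and the derivatives of $f$ are bounded. Almost surely
$f_{N,R}(\bk)\ge\min_if(\bk_i)$. For some $c>0$ and all large $t$, this minimum
exceeds $t$ with probability at least $(c/\log t)^N$. The mean square error is
therefore infinite.

\subsection{Small powers}
The regression rates for $\phi(z)=z^l$ with $l\in\{2,3,4,5\}$ are left open
in~\cite[Appendix~A.2]{FF}. Theorem~\ref{thm:main} settles $l=4$, and
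Theorem~\ref{thm:infinite} settles $l=3$ and $l=5$. For $l=2$, note that
every $g\in\mathcal C^2$ satisfies
\[
|g(\bk+\by/R)+g(\bk-\by/R)-2g(\bk)|\le C\sum_{j=1}^D\min(1,y_j^2/R^2),
\]
and that $\int_\RR z^{-2}\min(1,z^2/R^2)\,dz=4/R$. Since $K$ is even, the bias in
Lemma~\ref{lem:average} below is at most $C/R$. For $p,f\in\mathcal C^2$, the
proof of Theorem~\ref{thm:main} then gives
$\E[\Delta^2]\le C(R^{-2}+R^D/N)/p^2(\bk)$.

\section{Proofs}\label{app:proofs}
\subsection{Bias and variance of a kernel average}\label{app:lemma}
\begin{lemma}\label{lem:average}
Assume~\eqref{eq:moments} and that $p$ is bounded. Let $U_i=u(\bk_i,v_i)$ satisfy
$\E[U_i\mid\bk_i]=h(\bk_i)$ and $\E[U_i^2\mid\bk_i]\le B^2$, where
$g=hp\in\mathcal C^{m+1}$. Then $S=\frac1N\sum_iW_iU_i$ satisfies
\[
|\E[S]-g(\bk)|\le\frac{b\,[g]}{R^{m+1}},\qquad
\var(S)\le\frac{B^2VR^D}{N}.
\]
\end{lemma}
\begin{proof}
A change of variables gives $\E[S]=\int K(\by)g(\bk-\by/R)\,d\by$. By Taylor's
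theorem, $g(\bk-\by/R)$ is a polynomial in $\by$ of degree at most $m$ with
constant term $g(\bk)$, plus a remainder of size at most
$[g](|\by|/R)^{m+1}/(m+1)!$. We have $\int K=1$. Each nonconstant monomial of
degree at most $m$ integrates to zero against $K$, because the integral
factorizes and one factor vanishes by~\eqref{eq:moments}. This proves the first
bound. For the second,
\[
N\var(S)\le\E[W_1^2U_1^2]\le B^2\,\E[W_1^2]
=B^2R^D\!\int K^2(\by)p(\bk-\by/R)\,d\by\le B^2VR^D.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:density}}\label{app:density}
Let $\beta(\bk)=\int K(\by)p(\bk-\by/R)\,d\by-p(\bk)$ be the bias.
Lemma~\ref{lem:average} with $U_i=1$ gives $\|\beta\|_\infty\le b[p]/R^{m+1}$.
Since $p$ is a density, $\|\beta\|_1\le\|K\|_1+1$. The theorem follows by adding
the two bounds
\[
\int\beta^2(\bk)\,d\bk\le\|\beta\|_\infty\|\beta\|_1,\qquad
\int\var\big(p^\phi_{N,R}(\bk)\big)d\bk\le\frac1N\,\E\int W_1^2\,d\bk
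=\frac{\|K\|_2^2R^D}{N}.
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $\hat p=p^\phi_{N,R}(\bk)$, $U_i=v_i-f(\bk)$ and $Z=\frac1N\sum_iW_iU_i$.
Let $\delta=|\Delta|$ in part (a), and $\delta=\min(|\Delta|,M)$ in part (b).
Since $\Delta=Z/\hat p$ whenever $\hat p\ne0$, we always have
$|\hat p|\,\delta\le|Z|$. By the triangle inequality,
\begin{equation}\label{eq:key}
p(\bk)\,\delta\le|Z|+|\hat p-p(\bk)|\,\delta .
\end{equation}

The pairs are independent, so
$\E[U_i^2\mid\bk_1,\dots,\bk_N]=\E[U_i^2\mid\bk_i]\le4T^2+\sigma^2=M^2$. We claim
that also
\begin{equation}\label{eq:conditional}
\E[\delta^2\mid\bk_1,\dots,\bk_N]\le M^2 .
\end{equation}
In part (b) this holds by definition. In part (a) all $W_i$ are nonnegative. If
$\hat p=0$, then $\delta=|f(\bk)|\le M$. Otherwise the numbers
$a_i=W_i/\sum_jW_j$ are nonnegative functions of the keys with sum $1$, and
$\delta^2=(\sum_ia_iU_i)^2\le\sum_ia_iU_i^2$. This proves~\eqref{eq:conditional}.

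Square~\eqref{eq:key} and take expectations. Because $\hat p$ is a function of
the keys, \eqref{eq:conditional} gives
\[
p^2(\bk)\,\E[\delta^2]\le2\,\E[Z^2]+2M^2\,\E\big[(\hat p-p(\bk))^2\big].
\]
Apply Lemma~\ref{lem:average} to $Z$, with $B=M$ and $g=(f-f(\bk))p$. Here
$g(\bk)=0$ and $[g]\le[fp]+T[p]$. Apply it also to $\hat p$, with $u=1$, $B=1$
and $g=p$. We get
\[
\E[Z^2]\le\frac{b^2([fp]+T[p])^2}{R^{2(m+1)}}+\frac{M^2VR^D}{N},\qquad
\E\big[(\hat p-p(\bk))^2\big]\le\frac{b^2[p]^2}{R^{2(m+1)}}+\frac{VR^D}{N}.
\]
Substituting these two bounds proves both parts. \qed

\subsection{Proof of Theorem~\ref{thm:infinite}}\label{app:infinite}
Put $\by_i=R(\bk-\bk_i)$ and $F(\by_1,\dots,\by_N)=\sum_iK(\by_i)$. Given keys
with $F\ne0$, the variance of $f_{N,R}(\bk)$ is $\sigma^2\sum_iK^2(\by_i)/F^2$.
It is therefore enough to show that
\begin{equation}\label{eq:diverge}
\E\big[K^2(\by_1)F^{-2}\,\mathbf 1_{\{F\ne0\}}\big]=\infty .
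\end{equation}
The function $K$ is a product of bounded Lipschitz functions, so $K$ and $F$ are
Lipschitz. Also $K$ takes both signs. Choose $\by^+$ and $\by^-$ with
$K(\by^+)>0>K(\by^-)$. By continuity, choose $\by^0$ with
$0<K(\by^0)<|K(\by^-)|$. As $N\ge2$, the function $F$ is positive at
$P=(\by^0,\by^+,\dots,\by^+)$ and negative at $Q=(\by^0,\by^-,\dots,\by^-)$.

Let $\Gamma\subset\RR^{ND}$ be a solid cylinder with axis $PQ$ and radius at
most $1$. Take it so thin that $F>0$ on the base at $P$, $F<0$ on the base at
$Q$, and $K(\by_1)\ge K(\by^0)/2$ throughout. On $\Gamma$, every $\by_i$ lies in
a ball that does not depend on $N$. Since $p$ is continuous and $p(\bk)>0$, there
is an $R_0$ independent of $N$ such that, for each $R\ge R_0$, the joint density
of $(\by_1,\dots,\by_N)$ has a positive lower bound on $\Gamma$.

Consider a segment parallel to $PQ$ that joins the two bases, parametrized by
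arc length $t$ from the base at $P$. Let $t_0>0$ be the first zero of $F$ on it.
For $t<t_0$ we have $0<F\le L(t_0-t)$, where $L$ is the Lipschitz constant of
$F$. Hence $\int_0^{t_0}F^{-2}dt=\infty$. Integrating over all such segments by
Tonelli's theorem gives~\eqref{eq:diverge}. \qed

\subsection{Proof of Theorem~\ref{thm:unbounded}}\label{app:proof-unbounded}
Keep $\Delta$, $\hat p$, $U_i$ and $Z$ from Appendix~\ref{app:main}, and write
$q=p(\bk)$. We have $|f(\bx)-f(\bk)|\le C|\bx-\bk|$. So the derivatives of order
$m+1$ of $(f-f(\bk))p$ are at most $C(1+|\bx-\bk|)$ in size at $\bx$, and
$\E[U_1^2\mid\bk_1=\bx]\le C(1+|\bx-\bk|^2)$. The proof of
Lemma~\ref{lem:average} uses these quantities only where
$|\bx-\bk|\le|\by|/R\le|\by|$. The integrals $\int|K|(1+|\by|)|\by|^{m+1}$ and
$\int K^2(1+|\by|^2)$ are finite, so that proof yields
\begin{equation}\label{eq:Z}
\E[Z^2]\le C\big(R^{-2(m+1)}+R^D/N\big).
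\end{equation}

The weights are nonnegative, so $\Delta^2\le\sum_iY_i$, where
$Y_i=U_i^2+f^2(\bk)$. Moreover $\E[Y_1]\le C(1+f^2(\bk))$. This settles $N=1$,
because $q\le\|p\|_\infty$ and $R\ge1$.

Let $N\ge2$ and $\lambda=Nq^2/(256VR^D)$. The condition $J(R)>0$ gives
$\lambda\ge\log N$ and, by Lemma~\ref{lem:average}, $\E[W_1]\ge q/2$. Recall that
$\E[W_1^2]\le VR^D$, and that $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Put
$S_i=\sum_{j\ne i}W_j$ and $t=q/(8VR^D)$. Markov's inequality and $N-1\ge N/2$
give
\[
\PP\Big(S_i<\frac{Nq}8\Big)\le e^{tNq/8}\big(\E[e^{-tW_1}]\big)^{N-1}
\le\exp\Big(\frac{tNq}8-\frac{tNq}4+\frac{t^2NVR^D}2\Big)=e^{-2\lambda}.
\]
If $\hat p\ge q/8$, then $\Delta^2\le64Z^2/q^2$. Otherwise $S_i<Nq/8$ for
every $i$. Since $S_i$ is independent of $Y_i$,
\[
\E[\Delta^2]\le\frac{64\,\E[Z^2]}{q^2}+Ne^{-2\lambda}\,\E[Y_1].
\]
The theorem follows from~\eqref{eq:Z} and
$Ne^{-2\lambda}\le e^{-\lambda}\le1/\lambda$. \qed

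\begin{thebibliography}{99}
\bibitem{APSS} S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart.
Importance sampling: Intrinsic dimension and computational cost.
\emph{Statistical Science}, 32, 2017. arXiv:1511.06196.

\bibitem{CD} D.~Crisan and A.~Doucet. A survey of convergence results on particle
filtering methods for practitioners. \emph{IEEE Transactions on Signal
Processing}, 50, 2002.

\bibitem{DL} P.~Doukhan and G.~Lang. Evaluation for moments of a ratio with
application to regression estimation. \emph{Bernoulli}, 15, 2009.
arXiv:0805.0228.

\bibitem{Gj} M.~Gjorgjevski. The graphical Nadaraya--Watson estimator on latent
position models. arXiv:2303.17229, 2023.

\bibitem{GKKW} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A
Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem{HW} N.~Ho and S.~G. Walker. Multivariate smoothing via the Fourier
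integral theorem and Fourier kernel. arXiv:2012.14482.

\bibitem{MD} V.~Maume-Deschamps. Exponential inequalities and functional
estimations for weak dependent data; applications to dynamical systems.
arXiv:math/0604214, 2006.

\bibitem{Nadaraya} E.~A. Nadaraya. On estimating regression. \emph{Theory of
Probability and Its Applications}, 9, 1964.

\bibitem{FF} T.~Nguyen, M.~Pham, T.~Nguyen, K.~Nguyen, S.~J. Osher, and N.~Ho.
Transformer with Fourier integral attentions. arXiv:2206.00206, 2022.

\bibitem{SG} B.~Seifert and T.~Gasser. Finite-sample variance of local
polynomials: Analysis and solutions. \emph{Journal of the American Statistical
Association}, 91:267--275, 1996.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric
Estimation}. Springer, 2009.

\bibitem{Vaswani} A.~Vaswani et al. Attention is all you need. In \emph{Advances
in Neural Information Processing Systems}, 2017.

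\bibitem{Watson} G.~S. Watson. Smooth regression analysis. \emph{Sankhy\=a,
Series A}, 26, 1964.
\end{thebibliography}
\end{document}
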